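\documentclass[abstract=true, DIV=14]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[shortlabels]{enumitem}
\usepackage{microtype}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\OPT}{\mathsf{OPT}}
\DeclareMathOperator{\ALG}{\mathsf{ALG}}
\DeclareMathOperator{\cost}{cost}
\newcommand{\cR}{\mathscr{R}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\title{The randomized price of incrementality\\ in $k$-center clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\vspace{-0.5in}
\begin{abstract}
An incremental solution to the $k$-center problem is an ordering of the input points whose first $k$ points serve as centers, for every $k$. Gonzalez's farthest-point ordering is within a factor $2$ of the optimum for all $k$, and Kozma recently proved that no deterministic algorithm does better, even on the line and with unlimited time. His adversary picks $k$ after seeing the ordering. In several related problems, lower bounds of this kind are beaten by choosing the ordering at random.

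We determine the randomized price of incrementality for $k$-center: it is exactly $2$. We construct a metric space and a distribution of $k$, both known to the algorithm, for which \emph{every} ordering has expected ratio at least $2-\varepsilon$. The line does not suffice for such a result, since there we give a randomized algorithm with ratio below $1.99$. The lower bound is an amortized argument across many distance scales. An ordering may be optimal at any one scale, but it must repay the gain at the others.
\end{abstract}

\section{Introduction}\label{sec1}

Let $X$ be a set of $n$ points with a metric $d$. The cost of a set $C \subseteq X$ of centers is
$$\cost(C) = \max_{x \in X} d(x,C), \qquad \text{where } d(x,C) = \min_{c \in C} d(x,c).$$
The (\emph{discrete}) \emph{$k$-center} problem asks for $k$ centers of minimum cost, and we write $\OPT_k$ for this minimum. In the \emph{incremental} problem the algorithm knows $X$ but not $k$. It outputs an ordering of $X$ and pays $\ALG_k$, the cost of the first $k$ points.

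Gonzalez's algorithm~\cite{Gon85} repeatedly appends the point farthest from those already chosen, and guarantees $\ALG_k \le 2\OPT_k$ for all $k$. Improving the factor $2$ is NP-hard even for a known $k$~\cite{HN79, HS85}. Kozma~\cite{Koz26} asked how much is lost through incrementality alone, when computation is free, and showed that this \emph{price of incrementality} is also $2$. For every $\varepsilon>0$ he gave a set of points on the line on which each ordering has $\ALG_k \ge (2-\varepsilon)\OPT_k$ for some $k$.

The bad value of $k$ in that result depends on the ordering. If $k$ is determined by an outside budget, it is unlikely to react to our choices, and we can try to hedge against it by randomizing. As usual, we measure a randomized algorithm against an oblivious adversary, by the worst case over all inputs of
$$\cR = \max_{1 \le k < n} \frac{\E[\ALG_k]}{\OPT_k}.$$

There are good reasons to expect an improvement. Randomization provably helps in online bidding~\cite{CKNY08}, in robust matching~\cite{HR02, MSS18}, and in incremental maximization~\cite{DKSW23}. Moreover, one ordering can be almost optimal at many levels $k$ at once, provided that their optimal costs are far apart (see Lemma~\ref{lem:sweep}). A random choice of these levels gives every $k$ a constant chance of being served almost optimally. This leads to the following question.

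\smallskip

\textbf{\emph{With unlimited computation, can a random ordering beat the farthest-point ordering?}}

\smallskip

Our main result is that it cannot. The lower bound holds even if $k$ is drawn from a distribution known to the algorithm, and even if the algorithm is granted any fixed number $s$ of additional centers.

\begin{theorem}\label{thm1}
For every $\varepsilon > 0$ and every integer $s \ge 0$ there are a finite metric space, with $n$ points, and a probability distribution $\mu$ on $\{1,\dots,n-s-1\}$, such that every ordering of the points satisfies
$$\E_{k \sim \mu}\left[\frac{\ALG_{k+s}}{\OPT_k}\right] \ge 2 - \varepsilon.$$
In particular, no randomized incremental $k$-center algorithm has ratio $\cR < 2$.
\end{theorem}

The last sentence follows from the case $s=0$ by averaging over the random ordering, as in Yao's principle~\cite{Yao77}. Together with Gonzalez's upper bound, it shows that the randomized price of incrementality is exactly $2$.

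Theorem~\ref{thm1} cannot be obtained from the instances of~\cite{Koz26}, nor from any other instances on the line. There, the hedging strategy described above succeeds.

\begin{theorem}\label{thm2}
For points on the line, there is a randomized incremental $k$-center algorithm with ratio $\cR < 1.99$.
\end{theorem}

Thus the line is as hard as any metric for deterministic algorithms, and strictly easier for randomized ones. We have not optimized the constant in Theorem~\ref{thm2}.

\paragraph{Discrete and continuous $k$-center.} If centers may lie outside of $X$, two points and their midpoint already force the ratio $2$~\cite{Koz26}, and that argument also applies to randomized algorithms. The discrete problem is harder to analyze because every candidate center must itself be covered. Each center of a coarse optimum therefore has a center of every fine optimum close by, and the algorithm can use the latter in its place.

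\paragraph{Related work.} The closest work is~\cite{Koz26}. We know of no earlier study of the randomized ratio with unlimited computation. In polynomial time, an expected ratio below $2$ would imply $NP = RP$ by the reduction of~\cite{HN79, HS85}. That argument concerns a single $k$, and says nothing about which orderings exist.

For incremental $k$-median, introduced by Mettu and Plaxton~\cite{MP03}, Chrobak and Hurand~\cite{CH11} placed the deterministic ratio with unlimited computation between $2.01$ and $2+4\sqrt2$. A randomized ratio of $2e$ was obtained in~\cite{CKNY08, LNRW10}. If one approximates the number of centers instead of the cost, the optimal ratios are $4$ without and $e$ with randomization~\cite{CKNY08}. For incremental maximization of accountable objectives, Disser, Klimm, Schewior, and Weckbecker~\cite{DKSW23} proved a deterministic lower bound of $2.246$ and a randomized upper bound of $1.772$. Requiring nested \emph{clusters} is a different constraint, whose deterministic price for discrete $k$-center is $4$~\cite{AR25}. The ``incremental clustering'' of~\cite{CCFM04}, where points arrive over time, is also a different problem.

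We borrow two ideas. Theorem~\ref{thm2} uses the standard method of nesting solutions at geometrically spaced costs with a random offset~\cite{CCFM04, DL05, CKNY08, LNRW10}; the new ingredient is the treatment of the levels in between. Theorem~\ref{thm1} uses sets of centers that are of no use unless they are all represented, a device that appears in the lower bound of Chrobak, Kenyon, Noga, and Young~\cite{CKNY08}.

\section{Randomization on the line}\label{sec2}

We first prove Theorem~\ref{thm2}, which also shows the kind of strategy that the lower bound has to defeat. In this section $X \subset \mathbb{R}$. The first lemma finds a good coarse solution inside a given fine one, with its centers well separated.

\begin{lemma}\label{lem:sweep}
Let $Z' \subseteq X$ with $\cost(Z') \le \delta'$, and let $\delta > 0$. There is a set $Z \subseteq Z'$ with $\cost(Z) \le \delta + \delta'$, whose points are pairwise more than $\delta$ apart, such that $|Z| \le k$ whenever $\OPT_k \le \delta$.
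\end{lemma}

\begin{proof}
Start with $Z = \emptyset$. While some point of $X$ is farther than $\delta+\delta'$ from $Z$, let $x$ be the leftmost such point, and add to $Z$ the rightmost $z \in Z'$ with $z \le x+\delta+\delta'$. As $Z'$ has a point within $\delta'$ of $x$, we have $z \ge x-\delta'$. The next pair $(x',z')$ therefore satisfies $x' > z+\delta+\delta'$ and $z' \ge x'-\delta' > z+\delta$.

Suppose that $x$ is within $\delta$ of some $c \in X$, and take $p \in Z'$ within $\delta'$ of $c$. Then $p \le x+\delta+\delta'$, so $p \le z$, and $c+\delta \le z+\delta+\delta' < x'$. Thus a ball of radius $\delta$ centered in $X$ contains the point $x$ of at most one step, which gives the bound on $|Z|$.
\end{proof}

Next we pass from a coarse solution to a fine one. Restricting Gonzalez's algorithm to a set of cost $\delta$ might be expected to add $\delta$ to the cost at every level. On the line, nothing is added as long as $\OPT_k \ge 2\delta$.

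\begin{lemma}\label{lem:greedy}
Let $\emptyset \ne A \subseteq Z \subseteq X$ and $\cost(Z) \le \delta$, where $\delta>0$. Any ordering of $A$ extends to an ordering of $Z$ with the following property. If $k \ge |A|$ and the points of $A$ are pairwise more than $2\OPT_k$ apart, then the first $\min\{k,|Z|\}$ points have cost at most $\max\{2\OPT_k,\ \OPT_k + 2\delta\}$.
\end{lemma}

\begin{proof}
Start with $C = A$. While $\cost(C) > \delta$, take a point $x \in X$ farthest from $C$, and append a point $z \in Z$ with $|x-z| \le \delta$. Afterwards, append the rest of $Z$ in any order.

Fix $k$ as in the statement, and let $r = \OPT_k$ and $R = \max\{2r, r+2\delta\}$. Consider the steps that start with $\cost(C) > R$. The \emph{witness} of such a step is $z$ if $d(z,C) > R$, and $x$ otherwise. Either way, it is farther than $R$ from all earlier centers. Each point of $A$ is its own witness. We show that no ball of radius $r$ around a point $c \in X$ contains two witnesses. There are then at most $k$ witnesses, and the lemma follows.

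Two points of $A$ cannot share a ball. So let $w'$ be the witness of a step, and let $w$ be an earlier witness. If $w$ is a center chosen before this step, then $|w-w'| > R \ge 2r$, as required. Otherwise $w = x$ for an earlier step, with current set $C$ and appended point $z$, where $d(z,C) \le R$. Then
$$d(x,C) \le R+\delta \qquad\text{and}\qquad |x-w'| \ge |z-w'| - \delta > R-\delta \ge r+\delta.$$
Suppose that $x$ and $w'$ are both within $r$ of $c$. By the second inequality, $c$ lies between them, farther than $\delta$ from each. Both $x$ and $w'$ are farther than $R$ from $C$, and as $|x-w'| \le R$, no point of $C$ lies between them. Hence $d(c,C) > R+\delta \ge d(x,C)$, contradicting the choice of $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Draw $\theta$ uniformly from $[0,1)$, and let $\delta_j = 100^{\theta-j}$ for $j \in \mathbb{Z}$. With $\gamma = 100/99$ we have $\delta_j + \gamma\delta_{j+1} = \gamma\delta_j$. Set $Z_J = X$ for some $J$ such that $\delta_J$ is below the minimum distance in $X$. For $j = J-1, J-2,\dots$, obtain $Z_j \subseteq Z_{j+1}$ from Lemma~\ref{lem:sweep} with $\delta = \delta_j$ and $\delta' = \gamma\delta_{j+1}$, so that $\cost(Z_j) \le \gamma\delta_j$. Stop when $\delta_j$ exceeds the diameter of $X$, at which point $Z_j$ is a single point. Now order $X$ by extending from each $Z_j$ to $Z_{j+1}$ with Lemma~\ref{lem:greedy}, using $\delta=\gamma\delta_{j+1}$.

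Fix $k<n$ and let $r = \OPT_k$. Take $j$ with $\delta_{j+1} < r \le \delta_j$. Then $\sigma = \delta_j/r$ has density $1/(\sigma \ln 100)$ on $[1,100)$, and $|Z_j| \le k$. If $\sigma \le 2$, we use $\ALG_k \le \cost(Z_j) \le \gamma\sigma r$. If $\sigma > 2$, the points of $Z_j$ are more than $2r$ apart, so Lemma~\ref{lem:greedy} gives $\ALG_k \le \max\{2,\ 1+\gamma\sigma/50\}\cdot r$. Therefore
\begin{align*}
\frac{\E[\ALG_k]}{\OPT_k} &\le 2 + \frac{1}{\ln 100}\left(\int_1^2 (\gamma\sigma-2)\,\frac{d\sigma}{\sigma} + \int_{50/\gamma}^{100}\Big(\frac{\gamma\sigma}{50}-1\Big)\frac{d\sigma}{\sigma}\right)\\
&= 2 + \frac{3\gamma - 1 - \ln(8\gamma)}{\ln 100} < 1.988. \qedhere
\end{align*}
\end{proof}

\section{The lower bound}\label{sec3}

The algorithm of \S\,\ref{sec2} pays little to reach a good solution, and nothing to continue from it. We now build an instance in which both steps are expensive. The main idea is to place the optimal centers of each level inside the parts of the instance that matter at later levels. An algorithm that comes close to these centers has then already made its decisions for the later levels, and may have spent too many centers on them.

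We describe the instance in \S\,\ref{sec31}. Its levels are grouped into \emph{windows} of comparable radius. In \S\,\ref{sec32} we classify the ways in which an ordering can behave within one window, and in \S\,\ref{sec33} we add up the windows with a potential function.

\subsection{The construction}\label{sec31}

Fix integers $m \ge 1$ and $s \ge 0$. There are $L = m(m+1)$ \emph{levels} $i = 1,\dots,L$, split into $m$ windows of $m+1$ consecutive levels. Each level $i$ has a \emph{unit} $b_i$ and a \emph{radius} $r_i$. In window $w \in \{1,\dots,m\}$ all units equal $4^{-w}$, and $r_i/b_i$ takes the values
$$2,\quad 2-\tfrac1m,\quad 2-\tfrac2m,\quad \dots,\quad 1$$
in this order. In particular, $r_1 > r_2 > \dots > r_L$.

The input $X$ is the vertex set of a weighted graph, with the shortest path metric. It consists of one \emph{gadget} $V_i$ for each level, and a set $V_{L+1}$ with a single vertex. Some vertices carry a \emph{label} from $\{0,\dots,L\}$, and the vertex of $V_{L+1}$ has label $L$. We build the gadgets in the order $i = L, \dots, 1$. Write $V_{>i} = V_{i+1} \cup \dots \cup V_{L+1}$, and set
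$$N_i = |V_{>i}| + L + s, \qquad T_i = 10N_i.$$
The \emph{ports} of gadget $i$ are the vertices of $V_{>i}$ with label $i$. The gadget $V_i$ consists of the following new vertices.
\begin{itemize}
\item There are $T_i$ \emph{columns}, each made up of one \emph{root} and a number of \emph{links}. For every port $q$ of gadget $i$ and every $j \in \{0,\dots,i-1\}$, each column has $T_i$ links with label $j$ that are \emph{attached} to $q$. Each of these is joined to the root of its column by an edge of length $b_i$, and to $q$ by an edge of length $r_i$.
\item The columns are grouped into $T_i/2$ pairs. Each pair has a \emph{connector}, joined to the two roots by edges of length $r_i$.
\item One \emph{apex} is joined to all connectors by edges of length $b_i$.
\end{itemize}

Every gadget has at least one port, and the graph is connected. A link of gadget $i$ with label $j \ge 1$ is itself a port of gadget $j<i$. Its neighbors are its root, the port to which it is attached, and the links of gadget $j$ attached to it. A link with label $0$ has only the first two neighbors.

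Let $U_i$ be the union of all gadgets in windows before that of level $i$. The \emph{budget} of level $i$ is
$$k_i = |U_i| + \sum_{j<i} (T_j+1) + \frac{T_i}{2} + |V_{>i}|,$$
where the sum is over the levels in the window of $i$. Since $T_i/2 + |V_{>i}| < T_i$ and $|V_j| \ge T_j+1$, the budgets increase with $i$, and $k_i + s < n$.

\begin{lemma}\label{lem:opt}
For every level $i$ we have $\OPT_{k_i} \le r_i$.
\end{lemma}

\begin{proof}
Choose all of $U_i$ and $V_{>i}$. In each earlier gadget of the same window choose the roots and the apex, which cover that gadget within $b_i \le r_i$. In gadget $i$ choose the connectors, which cover the roots and the apex within $r_i$. The links of gadget $i$ are within $r_i$ of their ports, which lie in $V_{>i}$.
\end{proof}

The optimum thus saves centers in gadget $i$ by serving the links from the ports. To measure how well a set $C$ can imitate this, let
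$$D_i(C) = \max\{ d(q,C) : q \text{ is a port of gadget } i\}.$$
Note that $D_i(C)$ can only decrease as $C$ grows. A column is \emph{empty in $C$} if it contains no point of $C$, and a gadget is \emph{full in $C$} if none of its columns is empty.

Now fix an arbitrary ordering of $X$. Let $C_i$ consist of its first $k_i+s$ points, and let $R_i = \cost(C_i)$. For a window $w$ with last level $f$, define
$$\alpha_w = \min\Big\{1,\ \min_{i \text{ in window } w} D_i(C_f)/b_i\Big\},$$
and set $\alpha_0 = 1$. A small $\alpha_w$ means that the ordering has come close to all ports of some gadget in window $w$. We will see that this helps in window $w$, and hurts in window $w+1$.

\subsection{One window}\label{sec32}

Fix a window $w$ with last level $f$, and write $\alpha = \alpha_w$ and $\beta = \alpha_{w-1}$. We rescale all distances so that the unit of this window is $1$. Its radii then lie in $[1,2]$. Every edge incident to one of its gadgets has length at least $1$, and every edge incident to a gadget of an earlier window has length at least $4$. Levels, gadgets, and sums in this subsection refer to window $w$, unless stated otherwise.

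For $t \in [1,2]$ let $R(t) = R_i$, where $i$ is the level of the window with the smallest radius $r_i \ge t$.

\begin{lemma}\label{lem:profile}
Either $R(t) \ge 4$ for all $t$, or there is an $x \in [1,2]$ such that $R(t) \ge 4$ for $t > x$ and one of the following holds. In (B)--(D), $y$ is some number in $[1,x)$, and $v = y+\alpha$.
\begin{enumerate}[(A)]
\item $R(t) \ge x+\alpha$ for $t \le x$, and $4\beta \ge x+\alpha$.
\item $R(t) \ge \max\{2,v\}$ for $t \le y$, \ $R(t) \ge t+\min\{t,v\}$ for $y<t\le x$, and $4\beta \ge x+\min\{x,v\}$.
\item $R(t) \ge v$ for $t \le y$, \ $R(t) \ge t+v$ for $y<t\le x$, and $4\beta \ge x+2$.
\item $R(t) \ge v$ for $t \le y$, \ $R(t) \ge x+v$ for $y<t\le x$, and $4\beta \ge x+v$.
\end{enumerate}
\end{lemma}

We prepare the proof with four claims. We may assume that $R_f < 4$, as otherwise the first alternative holds. Let $a$ be the first level with $R_a<4$, and put $x = r_a$. For $i \ge a$, the set $C_i$ must contain all of $U_i$. By the definition of $k_i$, the number of its points in the gadgets of the window is therefore at most
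\begin{equation}\label{eq:budget}
\sum_{j<i} T_j + \frac{T_i}{2} + N_i \;=\; \sum_{j \le i} T_j - 4N_i.
\end{equation}

We start with the consequences of leaving a column empty. A link of gadget $h$ is \emph{exposed} for a set $C$ if its column is empty in $C$ and it is attached to a port $q$ with $d(q,C) = D_h(C)$. An empty column has at least $T_h$ exposed links with each of the labels $0,\dots,h-1$.

\begin{claim}\label{cl:paths}
Let $p$ be a link of gadget $h$ with label $j$ that is exposed for $C$, and consider a shortest path from $p$ to $C$.
\begin{enumerate}[(i)]
\item If the path starts towards the root or the port of $p$, its length is at least $r_h + \min\{1, D_h(C)\}$. If moreover the connector of the column of $p$ is not in $C$, its length is at least $r_h + \min\{2, D_h(C)\}$.
\item Otherwise $j \ge 1$, and the length is at least $r_j$. If moreover no link attached to $p$ is in $C$, the length is at least $r_j+1$.
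\end{enumerate}
\end{claim}

\begin{proof}
A path through the port has length at least $r_h + D_h(C)$. A path through the root cannot end inside the column. If it continues to another link, it then has to take an edge of length at least $r_h$, for a total of at least $r_h+2$. If it continues to the connector, it has length $r_h+1$ so far, and needs a further edge unless the connector is in $C$. Any other path starts with an edge of length $r_j$ to a link attached to $p$, and needs a further edge unless that link is in $C$.
\end{proof}

The next claim lets us bound the costs $R_i$ and the quantity $4\beta$ by the same arguments. Let
$$\rho_i = \min\{R_i,\ 4\beta\}.$$

\begin{claim}\label{cl:empty}
Let $i \ge a$. If a column of gadget $h$ is empty in $C_i$, then $\rho_i \ge r_h + \min\{1, D_h(C_i)\}$. If moreover its connector is not in $C_i$, then $\rho_i \ge r_h + \min\{2, D_h(C_i)\}$.
\end{claim}

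\begin{proof}
If $\rho_i = R_i$, let $j=0$. Otherwise $\rho_i = 4\beta < 4$. By the definition of $\beta$, the previous window then has a level $j$ all of whose ports are within $4\beta$ of the centers chosen by the end of that window. In both cases, all links of gadget $h$ with label $j$ are within $\rho_i < 4$ of $C_i$. Apply Claim~\ref{cl:paths} to an exposed one. Case~(ii) cannot occur, since $j=0$ or $r_j \ge 4$.
\end{proof}

By~\eqref{eq:budget}, some gadget is not full in $C_f$. Let $\ell$ be the first such gadget, and put $y = r_\ell$ and $v = y+\alpha$. Since $\min\{1,D_\ell(C_f)\} \ge \alpha$, Claim~\ref{cl:empty} gives
\begin{equation}\label{eq:floor}
\rho_i \ge \rho_f \ge v \qquad \text{for all levels } i \text{ of the window.}
\end{equation}
For $j<\ell$, the exposed links of gadget $\ell$ with label $j$ are ports of gadget $j$. So Claim~\ref{cl:paths} gives
\begin{equation}\label{eq:D}
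D_j(C) \ge D_j(C_f) \ge \min\{r_j, v\} \ge 1 \qquad \text{for all } j<\ell \text{ and } C \subseteq C_f.
\end{equation}

The gadgets before $\ell$ have a point of $C_f$ in every column, and they have room for few other points. Let $\Delta = \sum_{j<\ell} (|C_f \cap V_j| - T_j)$, a sum of nonnegative terms, and let $u \ge 1$ be the number of columns of gadget $\ell$ that are empty in $C_f$. The gadgets up to $\ell$ contain at least $\sum_{j \le \ell} T_j + \Delta - u$ points of $C_f$. By~\eqref{eq:budget} we get $\Delta \le u + \sum_{j>\ell} T_j$. Since $u \le T_\ell$ and $T_j \le |V_j|$, it follows that
\begin{equation}\label{eq:excess}
\Delta \le u + N_\ell, \qquad\text{and}\qquad \Delta \le N_i \ \text{ for all } i<\ell.
\end{equation}

\begin{claim}\label{cl:pay}
For every $i$ with $a \le i < \ell$ there is a gadget $j \le i$ that is not full in $C_i$ and satisfies $\rho_i \ge r_j + \min\{2, D_j(C_i)\}$.
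\end{claim}

\begin{proof}
By~\eqref{eq:budget}, at least $4N_i$ columns of the gadgets $j \le i$ are empty in $C_i$. At most $\Delta \le N_i$ connectors of these gadgets are in $C_f \supseteq C_i$, and each belongs to two columns. So the connector of some empty column is not in $C_i$, and Claim~\ref{cl:empty} applies.
\end{proof}

The term $r_j$ in~\eqref{eq:D} reflects the option of covering the ports of gadget $j$ by its own links, which serves that gadget within $2r_j$. Our last claim shows that an ordering loses this option if it reaches a cost below $2$ at the last level of the window.

\begin{claim}\label{cl:entry}
Suppose that $R_f<2$. Let $j<h\le\ell$, and let gadget $h$ not be full in a set $C \subseteq C_f$. Then $D_j(C) \ge r_h + \min\{1, D_h(C)\}$.
\end{claim}

\begin{proof}
We first show that $C_f$ contains at most $2\Delta$ links of gadget $j$. By~\eqref{eq:D}, some port $q$ of gadget $j$ is not in $C_f$. Take a column of this gadget whose root is not in $C_f$. Its $T_j$ links with label $0$ attached to $q$ have no neighbor in $C_f$. Since $R_f<2$, they all belong to $C_f$. Hence every column with a link in $C_f$ has at least two points in $C_f$, whether or not its root is one of them. A column with $c \ge 2$ such points contributes $c-1 \ge c/2$ to $\Delta$, which proves the bound.

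Next, gadget $h$ has more than $2\Delta$ links with label $j$ that are exposed for $C$. Indeed, if $h<\ell$, it has at least $T_h > 2N_h$ of them, and if $h=\ell$, it has at least $uT_\ell > 2(u+N_\ell)$ of them. In both cases~\eqref{eq:excess} applies.

Each link of gadget $j$ is attached to just one port. So for one of these exposed links $p$, no link attached to $p$ is in $C$. Since $p$ is a port of gadget $j$ and $r_j+1 > r_h+1$, Claim~\ref{cl:paths} gives $D_j(C) \ge d(p,C) \ge r_h + \min\{1,D_h(C)\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
By the choice of $a$ we have $R(t) \ge 4$ for $t>x$. Recall that a lower bound on $\rho_i$ is a lower bound on both $R_i$ and $4\beta$. If $y \ge x$, then~\eqref{eq:floor} gives (A). So let $y<x$. By~\eqref{eq:floor} we have $R(t) \ge v$ for all $t$. For $y<t\le x$ we have $R(t) = R_i$ for a level with $a \le i<\ell$ and $r_i \ge t$.

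Suppose first that $R_f \ge 2$, so that $R(t) \ge 2$ for all $t$. Claim~\ref{cl:pay} and~\eqref{eq:D} give $\rho_i \ge r_i + \min\{r_i,v\}$ for $a \le i<\ell$. This yields (B), where the bound on $4\beta$ comes from $i=a$.

Suppose now that $R_f<2$, so that $v<2$ by~\eqref{eq:floor}. Claim~\ref{cl:entry} with $h=\ell$ gives $D_j(C_i) \ge v$ for all $j<\ell$. By Claim~\ref{cl:pay}, for every $i$ with $a \le i<\ell$,
\begin{equation}\label{eq:bid}
\rho_i \ge r_j+v \quad\text{for some gadget } j \le i \text{ that is not full in } C_i.
\end{equation}
If all gadgets $h$ with $a<h<\ell$ are full in $C_a$, then they are full in $C_i$ as well. So~\eqref{eq:bid} holds with $j \le a$, and we obtain (D).

Otherwise, some gadget $h$ with $a<h<\ell$ is not full in $C_a$. Claim~\ref{cl:entry} and~\eqref{eq:D} then give $D_j(C_a) \ge r_h+1 \ge 2$ for all $j \le a$. Hence $\rho_a \ge x+2$ by Claim~\ref{cl:pay}. Together with~\eqref{eq:bid}, this yields (C).
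\end{proof}

\subsection{All windows at once}\label{sec33}

Let $\tau$ be the maximum of $1$ and a uniformly random number from $[0,2]$. Thus $\tau$ equals $1$ with probability $1/2$, and has density $1/2$ on $(1,2]$. We have
$$\Pr[\tau \le t] = t/2 \ \text{ for } t \in [1,2], \qquad\text{and}\qquad \E[\tau] = 5/4.$$
A ratio of $2$ corresponds to $\E[R(\tau)] = 5/2$. A single window can do better than this, but its gain is bounded by the change of the potential $(1-\alpha_w)^2$.

\begin{lemma}\label{lem:potential}
With the notation of \S\,\ref{sec32}, we have
$$\E[R(\tau)] \ \ge\ \frac52 + (1-\beta)^2 - (1-\alpha)^2.$$
\end{lemma}

\begin{proof}
Recall that $\alpha,\beta \in [0,1]$. If $R(t) \ge 4$ for all $t$, the bound is immediate. For the other cases of Lemma~\ref{lem:profile}, note that the range $\tau>x$ contributes at least $4-2x$ to the expectation, and let
$$G = \frac{x(x+\alpha)}{2} + 4 - 2x.$$

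\emph{Cases (A) and (D).} In case (A) we have $\E[R(\tau)] \ge G$. The same holds in case (D), since
$$\frac{vy}{2} + \frac{(x+v)(x-y)}{2} = \frac{x(x+\alpha)}{2}.$$
In both cases $\beta \ge (x+\alpha)/4$. Writing $x = \frac32+\xi$ and $\alpha = \frac12+\eta$, we get
$$G - \frac52 + (1-\alpha)^2 - \Big(1-\frac{x+\alpha}{4}\Big)^2 = \frac{7\xi^2+6\xi\eta+15\eta^2}{16} = \frac{4\xi^2 + 3(\xi+\eta)^2 + 12\eta^2}{16} \ge 0.$$

\emph{Case (C).} Compared with case (D), the bound on the expectation is smaller by $\frac12\int_y^x (x-t)\,dt \le (x-1)^2/4$. On the other hand, $1-\beta \le (2-x)/4$. The lemma follows from
$$G - \frac{(x-1)^2}{4} - \frac52 + (1-\alpha)^2 - \frac{(2-x)^2}{16} = \Big(1-\alpha-\frac x4\Big)^2 + \frac{(2-x)(4-x)}{8} \ge 0.$$

\emph{Case (B).} Let $z = \max\{0,2-v\}$, so that $0 \le z \le 1-\alpha$. We split $\E[R(\tau)] - \frac52 = \E[R(\tau)-2\tau]$ into three ranges. The range $\tau>x$ contributes at least $\frac12\int_x^2(4-2t)\,dt = (2-x)^2/2$. The range $y<\tau\le x$ contributes at least $-\frac12\int_1^2 \max\{0,t-v\}\,dt = -z^2/4$. The range $\tau \le y$ contributes at least
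$$\frac{y\max\{2,v\} - (1+y^2)}{2} \ \ge\ -\frac{(1-\alpha-z)^2}{2}.$$
To check this inequality, note that for $v<2$ both sides equal $-(y-1)^2/2$. For $v \ge 2$ we have $z=0$, the left side is $(\alpha y-1)/2$, and $y \ge 2-\alpha$.

Finally, the bound on $\beta$ gives $4(1-\beta) \le 2\max\{2-x,z\}$, and hence $(1-\beta)^2 \le \big((2-x)^2+z^2\big)/4$. Altogether,
\[
\E[R(\tau)] - \frac52 - (1-\beta)^2 \ \ge\ -\frac{z^2 + (1-\alpha-z)^2}{2} \ \ge\ -(1-\alpha)^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Choose a window uniformly at random, draw $\tau$ independently, and let $I$ be the level of that window with the smallest radius satisfying $r_I/b_I \ge \tau$. Summing Lemma~\ref{lem:potential} over the $m$ windows, the potential terms telescope to $(1-\alpha_0)^2 - (1-\alpha_m)^2 \ge -1$. Also, $r_I/b_I \le \tau + 1/m$. Every ordering therefore satisfies
$$\E\Big[\frac{R_I}{b_I}\Big] \ge \frac52 - \frac1m, \qquad\text{while}\qquad \E\Big[\frac{r_I}{b_I}\Big] \le \frac54+\frac1m.$$
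Let $\mu$ give the budget $k_i$ a probability proportional to $\Pr[I=i]\cdot r_i/b_i$. This distribution does not depend on the ordering. By Lemma~\ref{lem:opt},
$$\E_{k\sim\mu}\left[\frac{\ALG_{k+s}}{\OPT_k}\right] \ \ge\ \sum_{i=1}^{L} \mu(k_i)\,\frac{R_i}{r_i} \ =\ \frac{\E[R_I/b_I]}{\E[r_I/b_I]} \ \ge\ \frac{5/2-1/m}{5/4+1/m} \ \ge\ 2-\frac3m.$$
Taking $m \ge 3/\varepsilon$ completes the proof.
\end{proof}

\section{Conclusion and the use of AI}\label{sec4}

In general metrics, the guarantee of the farthest-point ordering cannot be improved by unlimited computation, randomization, knowledge of the distribution of $k$, and a constant number of spare centers, even if all of these are available together. On the line, randomization alone improves it.

We leave open the exact randomized ratio on the line, and whether a ratio below $2$ is possible in the Euclidean plane or in all Euclidean spaces. Both lemmas of \S\,\ref{sec2} use the order of the line. Our hard instances are also large. Since $N_{i-1} = O(N_i^4)$, for $s=0$ they have $2^{2^{O(m^2)}}$ points, which gives a lower bound of $2 - O(1/\sqrt{\log\log n})$ on $n$ points. The deterministic bound of~\cite{Koz26} approaches $2$ exponentially fast in $n$, and we do not know the true rate for randomized algorithms.

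\medskip

The results, proofs, and text of this paper were produced by an AI model, with~\cite{Koz26} as the starting point. They have not been refereed or formally verified. No step relies on a computer search.

\small
\begin{thebibliography}{CCFM04}

\bibitem[AR25]{AR25}
A.~Arutyunova and H.~R\"oglin.
The price of hierarchical clustering.
\emph{Algorithmica}, 87(10):1420--1452, 2025.

\bibitem[CCFM04]{CCFM04}
M.~Charikar, C.~Chekuri, T.~Feder, and R.~Motwani.
Incremental clustering and dynamic information retrieval.
\emph{SIAM J. Comput.}, 33(6):1417--1440, 2004.

\bibitem[CH11]{CH11}
M.~Chrobak and M.~Hurand.
Better bounds for incremental medians.
\emph{Theor. Comput. Sci.}, 412(7):594--601, 2011.

\bibitem[CKNY08]{CKNY08}
M.~Chrobak, C.~Kenyon, J.~Noga, and N.~E. Young.
Incremental medians via online bidding.
\emph{Algorithmica}, 50(4):455--478, 2008.

\bibitem[DKSW23]{DKSW23}
Y.~Disser, M.~Klimm, K.~Schewior, and D.~Weckbecker.
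Incremental maximization via continuization.
In \emph{ICALP}, 2023. arXiv:2305.01310.

\bibitem[DL05]{DL05}
S.~Dasgupta and P.~M. Long.
Performance guarantees for hierarchical clustering.
\emph{J. Comput. Syst. Sci.}, 70(4):555--569, 2005.

\bibitem[Gon85]{Gon85}
T.~F. Gonzalez.
Clustering to minimize the maximum intercluster distance.
\emph{Theor. Comput. Sci.}, 38:293--306, 1985.

\bibitem[HN79]{HN79}
W.-L. Hsu and G.~L. Nemhauser.
Easy and hard bottleneck location problems.
\emph{Discrete Appl. Math.}, 1(3):209--215, 1979.

\bibitem[HR02]{HR02}
R.~Hassin and S.~Rubinstein.
Robust matchings.
\emph{SIAM J. Discrete Math.}, 15(4):530--537, 2002.

\bibitem[HS85]{HS85}
D.~S. Hochbaum and D.~B. Shmoys.
A best possible heuristic for the $k$-center problem.
\emph{Math. Oper. Res.}, 10(2):180--184, 1985.

\bibitem[Koz26]{Koz26}
L.~Kozma.
The price of incrementality in $k$-center clustering.
arXiv:2606.08713, 2026.

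\bibitem[LNRW10]{LNRW10}
G.~Lin, C.~Nagarajan, R.~Rajaraman, and D.~P. Williamson.
A general approach for incremental approximation and hierarchical clustering.
\emph{SIAM J. Comput.}, 39(8):3633--3669, 2010.

\bibitem[MP03]{MP03}
R.~R. Mettu and C.~G. Plaxton.
The online median problem.
\emph{SIAM J. Comput.}, 32(3):816--832, 2003.

\bibitem[MSS18]{MSS18}
J.~Matuschke, M.~Skutella, and J.~A. Soto.
Robust randomized matchings.
\emph{Math. Oper. Res.}, 43(2):675--692, 2018.

\bibitem[Yao77]{Yao77}
A.~C.-C. Yao.
Probabilistic computations: Toward a unified measure of complexity.
In \emph{FOCS}, pages 222--227, 1977.

\end{thebibliography}

\end{document}
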